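\documentclass[final,5p,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clr}{Corollary}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Sub-optimal sliding mode control of arbitrary order: energy-saving convergence under small perturbations and limits of robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sub-optimal sliding mode control (SMC) and its energy-saving version compare the sliding variable with its last extreme value. They need neither derivatives nor a clock, but are confined to relative degree two. We extend this principle to every relative degree $r\ge3$, assuming exact measurements, a constant input gain, and a perturbation bound $\Phi$ below a small $r$-dependent fraction of the control magnitude $U$. After a clock-free initialization, a relay whose threshold is a fixed linear filter of the past extreme values brings every initial state to the origin in finite time. With control-off phases, its worst-case fuel consumption from rest is of order $\Phi^{1-1/r}$. Up to a factor depending only on $r$, no controller does better, even with full state information. A modified algorithm admits any $\Phi<U$, provided the perturbation varies little during the transient. Some restriction is unavoidable. For $r\ge3$, no clock-free feedback has a bounded convergence time under all measurable perturbations once $\Phi/U$ is close to one, and the admissible ratio is at most $C\exp(-c\sqrt r)$.
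\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Sliding mode control (SMC) of order $r$ drives a sliding variable $\sigma$ and its first $r-1$ derivatives to zero in finite time, in spite of a bounded matched perturbation \cite{shtessel2014}. For $r=2$, the sub-optimal algorithm of Bartolini, Ferrara and Usai \cite{bartolini1997,bartolini2003} achieves this with a relay and a peak detector, and never estimates $\dot\sigma$. Ruderman, Pisano and Usai \cite{ruderman2023} added a control-off phase, in the spirit of fuel-optimal control \cite{athans1964}. They thereby addressed two practical obstacles at once: unavailable derivatives and the energy spent by a permanently active relay. Experiments and applications followed in \cite{ruderman2024,ruderman2025}, again for $r=2$.

The higher-order designs known to us need more information. The third-order controller of \cite{bartolini2007} and the time-optimal controllers of \cite{dinuzzo2009} use higher derivatives of $\sigma$ or their signs. Output feedback of any order is obtained with exact differentiators \cite{levant2003} and, for linear plants, with artificial delays \cite{zhang2026}. Both use the passage of time to recover the derivatives. The sub-optimal algorithm is different in kind: it responds to the values which $\sigma$ runs through, regardless of their timing. We are not aware of a finite-time convergent feedback with this property for any $r\ge3$.

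We show that such feedback exists at every order, that it can save energy, and that its robustness is limited. Exact measurements and a constant input gain are assumed throughout.
\begin{itemize}
\item If the ratio $\Phi/U$ of perturbation bound to control magnitude is small enough, the sub-optimal algorithm extends to any $r$. The anticipation factor is replaced by a linear filter of the extreme values, and a suitable initialization makes the convergence global (Theorem~\ref{thm:1}).
\item Under the same condition, control-off phases make the worst-case fuel consumption from rest optimal among all controllers, up to a factor depending only on $r$ (Corollary~\ref{clr:1}).
\item Every $\Phi<U$ can be handled if the perturbation varies little (Theorem~\ref{thm:2}). For arbitrary measurable perturbations, a bounded convergence time requires $\Phi/U$ to stay away from one for each $r\ge3$, and to tend to zero as $r\to\infty$ (Theorem~\ref{thm:3}).
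\end{itemize}

Several tools are classical: self-similar bang-bang motions \cite{fuller1960}, stabilization of an orbit through its linearized return map \cite{ott1990}, averaging of pulse-width modulation \cite{sira1989}, and search through candidate controllers \cite{martensson1985}. The main new steps are to prove that a self-similar motion of any order is observable from its extreme values, and to capture this motion from an unknown state without a clock. The negative result exploits an interval on which a clock-free controller cannot react, together with a waterbed argument of Bode's type.

Section~\ref{sec:2} states the problem. Section~\ref{sec:3} presents the algorithm and proves its convergence and fuel bounds. Large perturbations are treated in Section~\ref{sec:4}. Section~\ref{sec:5} computes a third-order controller, and Section~\ref{sec:6} concludes.

\section{Preliminaries}
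\label{sec:2}

Let the sliding variable obey
\begin{equation}\label{eq:sys}
\sigma^{(r)}=u+f(t),\qquad |u|\le U,\quad |f|\le\Phi<U,
\end{equation}
with $f$ measurable. For $r=2$, the sub-optimal SMC is
\begin{equation}\label{eq:sub}
u=-U\sign(\sigma-\beta M_n),
\end{equation}
where $M_n$ is the latest extreme value of $\sigma$. With an ideal peak detector it converges in finite time if $\Phi/U<\beta<1$ \cite{bartolini2003,ruderman2023}. Thus every $\Phi<U$ is admissible at order two.

From now on $r\ge3$ and $m=r-1$. We write $y=(\dot\sigma,\dots,\sigma^{(m)})$ and $x=(\sigma,y)$. The system is \emph{at rest} if $y=0$. A \emph{stroke} is the motion between two consecutive extrema. \emph{Variation} means total variation; that of $\sigma$ can be computed from its extreme values and its present value. We put $\osc=\sup-\inf$.

To use \emph{units} $(V,\kappa)$ means to divide time by $\kappa$ and $\sigma$ by $V\kappa^r$. Then $\sigma^{(j)}$ is divided by $V\kappa^{r-j}$. The dilation $\Delta_\kappa$ multiplies $\sigma^{(j)}$ by $\kappa^{r-j}$, and stored values of $\sigma$ by $\kappa^r$. Positive constants $c,C$ may change from line to line and depend only on $r$, unless stated otherwise.

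If $\varphi^{(k)}$ has constant sign and $|\varphi^{(k)}|\ge b$ on an interval of length $l$, the $k$-th finite difference gives
\begin{equation}\label{eq:fd}
b\,(l/k)^k\le 2^{k-1}\osc\varphi .
\end{equation}
We also use three known results.
\begin{itemize}
\item[(i)] The system $\sigma^{(r)}=\nu$ can be steered from $x=0$ to any state by a control $\nu=\pm1$ with at most $m$ switchings (Feldbaum's theorem, see \cite{pontryagin1962}).
\item[(ii)] If $|v|\le1$ and $|v^{(m)}|\le1$ on $\mathbb R$, then $|v^{(k)}|\le\pi/2$ for $0<k<m$ \cite{kolmogorov1939}.
\item[(iii)] Let $W$ be analytic on a closed half-plane, with $|W|\le A$ there and $|W|\le A\varepsilon$ on a boundary segment, $\varepsilon<1$. Then $|W|\le A\varepsilon^{\phi/\pi}$ at any point from which the segment is seen under the angle $\phi$ (two-constants theorem \cite{ransford1995}).
\end{itemize}

\subsection*{Problem under consideration}

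A feedback $u(t)=\mathcal K(\sigma|_{[0,t]})\in[-U,U]$ is called \emph{clock-free} if
\[
\mathcal K(\sigma\circ\varphi)=\mathcal K(\sigma)
\]
for every increasing homeomorphism $\varphi:[0,t']\to[0,t]$. This is the rate independence which defines hysteresis operators \cite{visintin1994}. Any amount of memory is allowed, but differentiators, delays and timers are excluded.

A feedback \emph{withstands} $\Phi$ if, for each $x(0)\ne0$,
\begin{itemize}
\item[(a)] for every measurable $|f|\le\Phi$, the closed loop has a Carath\'eodory solution which first reaches $x=0$ at a finite time $T_c$, and which is unique on every $[0,t]\subset[0,T_c]$;
\item[(b)] $T_c$ is bounded over all such $f$.
\end{itemize}
We ask which $\Phi$ a clock-free feedback can withstand, and how small the fuel consumption $E=\int_0^{T_c}|u|\,dt$ can be made with $u\in\{-U,0,U\}$. As in \cite{ruderman2023}, the subject is the convergence phase. Later operation is discussed in Remark~\ref{rmk:1}.

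\section{Energy-saving sub-optimal SMC of order $r$}
\label{sec:3}

\subsection{Proposed control algorithm}
\label{sec:31}

The core of the algorithm is the relay
\begin{align}
\nu&=(-1)^{r-1}\sign(\sigma-\theta_n),\label{eq:relay}\\
\theta_n&=\sum_{i=0}^{r-2}\beta_iM_{n-i}+\sum_{i=1}^{r-2}\gamma_i\theta_{n-i},\label{eq:filter}
\end{align}
whose threshold is updated at each extremum. For $r=2$ and $u=U\nu$ this would be \eqref{eq:sub}.

Choose a mean amplitude $V=\delta U$, with $0<\delta\le1$, and a length $\ell>0$. The complete algorithm has four steps. Its constants are fixed in the proofs.
\begin{itemize}
\item[(S1)] For $i=1,\dots,r$, apply $u=(-1)^iU$ until $(-1)^i\sigma$ exceeds by $\ell$ its running minimum since this control value was set. Let $\Lambda$ be the oscillation of $\sigma$ over all of (S1), and $\sigma_1$ its final value. Compute the numbers
\[
\tau=\max\Bigl\{\Bigl(\frac{\Lambda}{U}\Bigr)^{1/r},\ \delta\Bigl(\frac{|\sigma_1|}{V}\Bigr)^{1/r}\Bigr\},\quad \kappa_0=\frac{K\tau}{\delta}.
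\]
\item[(S2)] Apply $u=U$ until $\sigma=\sigma_1+K_0U\tau^r$.
\item[(S3)] Set $\nu=1$. Reverse $\nu$ when the variation of $\sigma$ in this step reaches $s_iV\kappa_0^r$, for a fixed list $0<s_1<\dots<s_N$. The last reversal ends the step.
\item[(S4)] Initialize $M_n,\theta_n$, $n\le0$, with fixed multiples of $V\kappa_0^r$. For $n=1,2,\dots$, wait until $\sigma$ turns, record the extreme value $M_n$, compute \eqref{eq:filter}, and reverse $\nu$ when $\sigma$ reaches $\theta_n$.
\end{itemize}
The proof will show that (S4) realizes \eqref{eq:relay}. In (S3) and (S4) the applied control is
\begin{equation}\label{eq:comb}
u=U\nu\,\chi_\delta(s/H).
\end{equation}
Here $\chi_\delta$ is the $1$-periodic indicator function of $[0,\delta)$, and $s$ is the variation of $\sigma$ since $\nu$ was last set. The period is $H=hV\kappa_0^r$ in (S3). In the $n$-th round of (S4) it is $H=hD_{n-1}$, where $D_n=|\theta_n-M_n|$.

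Thus the control is off on a fraction $1-\delta$ of each period, measured in distance travelled. For $\delta=1$ it is simply $u=U\nu$. No rule refers to time, so the feedback is clock-free.

\begin{thm}\label{thm:1}
Let $r\ge3$. The coefficients in \eqref{eq:filter}, the constants in \textup{(S1)--(S4)}, and numbers $\varrho\in(0,1/2]$ and $C$ can be chosen, depending only on $r$, with the following property. For every $\delta\in(0,1]$ there is $h>0$ such that, for every $\ell>0$, the algorithm withstands each $\Phi\le\varrho V$. It switches finitely often on compact subsets of $[0,T_c)$, and
\begin{equation}\label{eq:main}
\max\{E,\,VT_c\}\le C\bigl(V^{1-1/r}|\sigma(0)|^{1/r}+U\tau_0\bigr),
\end{equation}
where
\[
\tau_0=\Bigl(\frac{\ell}{U}\Bigr)^{1/r}+\max_{1\le j\le m}\Bigl(\frac{|\sigma^{(j)}(0)|}{U}\Bigr)^{1/(r-j)}.
\]
\end{thm}

The proof occupies the next three subsections.

\subsection{Proof of local convergence and parametric conditions}
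\label{sec:32}

We begin with a self-similar motion of $\sigma^{(r)}=\nu$. For $0<\lambda<1/2$ let
\[
p(t)=\frac{2}{r!}\sum_{k=0}^r\binom rk\frac{t^{r-k}}{1+\lambda^k}.
\]
Then $p^{(r)}=1$ and
\begin{equation}\label{eq:p}
p(t)+\lambda^rp(t/\lambda)=2(t+1)^r/r!.
\end{equation}
By \eqref{eq:p}, the arcs
\[
\sigma_*(t)=(-\lambda^r)^np(t/\lambda^n),\quad -\lambda^{n-1}\le t\le-\lambda^n,
\]
$n\in\mathbb Z$, join with $m$ continuous derivatives. They form a motion with $\nu=(-1)^n$ which reaches the origin at $t=0$.

Put $\alpha_j(\xi)=\binom mj(-\xi)^j$ and
\[
g(\mu,\xi)=\sum_{j=0}^m\frac{\alpha_j(\xi)}{1+\mu\lambda^j},
\]
so that $\dot p(t)=2t^mg(1,-1/t)/m!$. As $\lambda\to0$, the polynomial $g(1,\xi)$ tends to $(1-\xi)^m-1/2$. The only zero of the limit in $[0,1]$ is the simple zero
\[
\xi_0=1-2^{-1/m}.
\]
Hence, for small $\lambda$, the function $\dot p$ has exactly one zero $t_*=-1/\xi_\lambda$ in $[-1/\lambda,-1]$. This zero is simple and interior, and $\xi_\lambda\to\xi_0$.

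Each stroke of $\sigma_*$ therefore joins two nondegenerate extrema and contains one switching, at which $\dot\sigma_*\ne0$. Since $g(1,1)\to-1/2$, the sign of $\dot p(-1)$ is $(-1)^r$. This gives the sign in \eqref{eq:relay}. Let $z_*$ be the state at $t_*$, and put $M_*=p(t_*)$, $\theta_*=p(-1)$.

For $z\in\{\dot\sigma=0\}$ near $z_*$ and $\theta$ near $\theta_*$, define $F(z,\theta)$ as follows. Apply $\nu=1$ until $\sigma=\theta$, apply $\nu=-1$ until $\dot\sigma=0$, and transform the final state by $-\Delta_{1/\lambda}$. By the implicit function theorem $F$ is smooth, and $F(z_*,\theta_*)=z_*$. Let $(\mathsf A,\mathsf B,\mathsf C)$ be its linearization, with the threshold as input and the extreme value as output. This is a discrete-time system of dimension $m$.

\begin{lem}\label{lem:1}
For all sufficiently small $\lambda$, the system $(\mathsf A,\mathsf B,\mathsf C)$ is controllable and observable.
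\end{lem}

\begin{proof}
A perturbed first arc is $p+P$, with $P$ in the space $\Pi$ of polynomials of degree at most $m$. Time shifts do not change the state at the extremum. The tangent space is therefore $\Pi/\mathbb R\dot p$, and $\mathsf CP=P(t_*)$.

If the threshold changes by $\vartheta$, the switching time changes to first order by
\[
\omega=\bigl(\vartheta-P(-1)\bigr)/\dot p(-1).
\]
The second arc is $p+P-2(t+1-\omega)^r/r!$. So the linearization is induced by
\begin{equation}\label{eq:lin}
P\mapsto L(P+\omega\psi),
\end{equation}
where $\psi(t)=2(t+1)^m/m!$ and $LP(t)=-\lambda^{-r}P(\lambda t)$.

The monomials $t^{m-j}$ are eigenvectors of $L$ with the distinct eigenvalues $-\lambda^{-1-j}$, and no coefficient of $L\psi$ vanishes. Thus $(L,L\psi)$ is controllable. State feedback and passage to the quotient preserve controllability.

Let $\hat A$ be the map \eqref{eq:lin} on $\Pi$ with $\vartheta=0$, and let $\mathcal N$ be its largest invariant subspace in $\ker\mathsf C$. By \eqref{eq:p}, $\hat A\dot p=\dot p/\lambda$, so $\dot p\in\mathcal N$. Observability means that $\dim\mathcal N=1$. The polynomial
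\[
\mathcal P(q)=\det\begin{pmatrix}qI-L&-L\psi\\ \mathsf C&0\end{pmatrix}
\]
has degree at most $m$. By column operations, it is unchanged if $\hat A$ replaces $L$ in the upper left block. A basis adapted to $\mathcal N$ then shows that the characteristic polynomial of $\hat A|_{\mathcal N}$ divides $\mathcal P$. With $\mu=\lambda q$,
\begin{equation}\label{eq:res}
\bigl((qI-L)^{-1}L\psi\bigr)(t)=-\frac{2t^m}{m!}\,g(\mu,-1/t).
\end{equation}
Hence each zero of $g(\cdot,\xi_\lambda)$ gives a zero of $\mathcal P$. One of them is $\mu_0=1$.

To find the others, put $G_k=\sum_{j=k}^m\alpha_j$. For $1\le k\le m-1$, as $\lambda\to0$,
\begin{equation}\label{eq:lim}
g(\zeta\lambda^{-k},\xi)\to\frac{\alpha_k(\xi)}{1+\zeta}+G_{k+1}(\xi),
\end{equation}
locally uniformly in $\xi$ and in complex $\zeta\ne0,-1$. The number $\xi_0$ has degree $m$ over $\mathbb Q$, because $X^m-2$ is irreducible. For $1\le k\le m$, the function $\xi^{-k}G_k(\xi)$ is a nonzero polynomial with rational coefficients and degree less than $m$. So $G_k(\xi_0)\ne0$.

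At $\xi=\xi_0$, the limit in \eqref{eq:lim} thus vanishes at
\[
\zeta_k=-G_k(\xi_0)/G_{k+1}(\xi_0)\notin\{0,-1\}.
\]
By Hurwitz's theorem, $g(\cdot,\xi_\lambda)$ has zeros $\mu_k$ with $\mu_k\lambda^k\to\zeta_k$. For small $\lambda$, the numbers $q_k=\mu_k/\lambda$, $0\le k<m$, are distinct and are not eigenvalues of $L$. Since $g(\cdot,\xi_\lambda)\not\equiv0$, we have $\mathcal P\not\equiv0$. So the $q_k$ are all the zeros of $\mathcal P$, and they are simple.

Suppose that $q_k$ is an eigenvalue of $\hat A$. An eigenvector satisfies $P=\omega(q_kI-L)^{-1}L\psi$, with $\omega=-P(-1)/\dot p(-1)\ne0$. By \eqref{eq:res} this forces
\begin{equation}\label{eq:pbh}
g(\mu_k,1)=g(1,1).
\end{equation}
The right-hand side tends to $-1/2$. For $k\ge1$, formula \eqref{eq:lim} shows that the left-hand side tends to
\[
G_{k+1}(1)-\xi_0^{-k}G_{k+1}(\xi_0).
\]
This is the value at $\xi_0$ of a polynomial with rational coefficients and degree $m-k\in[1,m-1]$, so it is irrational. Hence \eqref{eq:pbh} fails for small $\lambda$. Only the simple eigenvalue $q_0$ remains for $\hat A|_{\mathcal N}$, and $\dim\mathcal N=1$.
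\end{proof}

Fix such a $\lambda$. Let $b(q)/a(q)$ be the transfer function, with $a(q)=\det(qI-\mathsf A)$. By Lemma~\ref{lem:1}, $a$ and $b$ are coprime. So there are a monic polynomial $R$ of degree $m-1$ and a polynomial $S$ of degree at most $m-1$ such that
\begin{equation}\label{eq:bez}
aR-bS=q^{2m-2}(q-1).
\end{equation}
Writing $R_j,S_j$ for their coefficients of $q^j$, we choose
\begin{equation}\label{eq:coef}
\beta_i=(-\lambda^r)^iS_{m-1-i},\quad \gamma_i=-(-\lambda^r)^iR_{m-1-i}.
\end{equation}
Then \eqref{eq:filter} is the filter $S/R$ from $M_n/(-\lambda^r)^n$ to $\theta_n/(-\lambda^r)^n$.

The reference motion obeys this filter. Indeed, $F(\Delta_\kappa z_*,\kappa^r\theta_*)=\Delta_\kappa z_*$. Differentiation at $\kappa=1$ gives a vector $z'$ with $(I-\mathsf A)z'=r\mathsf B\theta_*$ and $\mathsf Cz'=rM_*$. Hence $a(1)M_*=b(1)\theta_*$. Also $a(1)R(1)=b(1)S(1)$ by \eqref{eq:bez}, and $a(1),b(1)$ are not both zero. Therefore $R(1)\theta_*=S(1)M_*$.

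The \emph{loop state} $Z$ at the $n$-th extremum consists of $x$ and the stored values $M_{n-i},\theta_{n-i}$, $1\le i\le m-1$. Let $Z_*$ be its reference value at $t_*$, and let $\mathcal S$ be the slice $\{Z:\ddot\sigma=\ddot p(t_*)\}$. Given a ball $\mathcal B\subset\mathcal S$ around $Z_*$, call the loop \emph{locked at scale} $\kappa$ if $\nu Z\in\mathcal B$ in units $(V,\kappa)$.

To cover both $f$ and the modulation \eqref{eq:comb}, we write the actual motion, in the current units, as
\begin{equation}\label{eq:e}
\sigma^{(r)}=\nu+\dot e,
\end{equation}
with $e=0$ at the beginning of the interval considered.

\begin{lem}\label{lem:2}
There are $\mathcal B$, $\eta>0$, $T$ and a compact set $\mathcal Y\not\ni0$, depending only on $r$, with the following property. Let the loop be locked at scale $\kappa_n$, use units $(V,\kappa_n)$, and let $|e|\le\eta$. Then the next stroke lasts at most $T$, contains exactly one reversal of $\nu$, and has $y\in\mathcal Y$. It ends locked at a scale $\kappa_{n+1}\le3\kappa_n/4$. In these units,
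\begin{equation}\label{eq:D}
c\le D_n\le D_{n-1}/2\le C .
\end{equation}
\end{lem}

\begin{proof}
By symmetry let $\nu=1$. For $e=0$, let $\mathcal F$ be the closed-loop stroke map followed by $-\Delta_{1/\lambda}$. It fixes $Z_*$ and commutes with dilations. The filter realization with $2(m-1)$ stored values has characteristic polynomial $q^{m-1}R$. By \eqref{eq:bez}, that of $\mathcal F'(Z_*)$ is
\[
q^{m-1}(aR-bS)=q^{3m-3}(q-1).
\]
The eigenvalue $1$ belongs to the dilation direction, which is transversal to $\mathcal S$ since $r\ge3$.

Project $\mathcal F$ onto $\mathcal S$ along the dilation orbits. The resulting map has a nilpotent derivative at $Z_*$. In a suitable norm, it therefore sends every small ball $\mathcal B$ into the ball of half the radius. For small $\mathcal B$, the scale ratio is close to $\lambda$ and $D_n/D_{n-1}$ is close to $\lambda^r$. This gives \eqref{eq:D}.

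Now let $|e|\le\eta$. The first arc changes by $O(\eta)$ in $C^m$, and hence in $C^2$. Its initial extremum is nondegenerate and its threshold crossing is transversal. So no further extremum appears, and the crossing time changes by $O(\eta)$. The same reasoning applies to the second arc, which ends at a simple zero of $\dot\sigma$. The whole stroke thus changes by $O(\eta)$, uniformly on $\mathcal B$. Since $y\ne0$ on the reference stroke, all claims follow for small $\eta$.
\end{proof}

\subsection{Reaching the locked motion}
\label{sec:33}

\begin{lem}\label{lem:3}
Let $|f|\le\bar\rho U$ with $\bar\rho<1$. The constants in \textup{(S1)--(S4)}, numbers $\eta>0$, $T$, $C$, and a compact set $\mathcal Y\not\ni0$ can be chosen, depending only on $r$ and $\bar\rho$, so that the following holds. Steps \textup{(S1)} and \textup{(S2)} last at most $C\tau$, and
\begin{equation}\label{eq:tau}
U\tau\le C\bigl(V^{1-1/r}|\sigma(0)|^{1/r}+U\tau_0\bigr).
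\end{equation}
From the start of \textup{(S3)}, use units $(V,\kappa_0)$ and let $|e|\le\eta$. Then $M_1$ is attained within time $T$, and $y\in\mathcal Y$ until then. At $M_1$ the loop is locked at a scale $\kappa_1\le\kappa_0$.
\end{lem}

\begin{proof}
\emph{Step (S1).} Here $\sigma^{(r)}$ has the sign of $u$ and modulus between $(1-\bar\rho)U$ and $2U$. Taylor's formula, applied successively to the $r$ arcs, shows that each lasts at most $C\tau_0$. Hence $\Lambda\le CU\tau_0^r$. With $|\sigma_1|\le|\sigma(0)|+\Lambda$, this gives \eqref{eq:tau}.

By \eqref{eq:fd}, the step also lasts at most $C(\Lambda/U)^{1/r}\le C\tau$. On the $i$-th arc, $(-1)^i\dot\sigma$ is positive somewhere, so $\dot\sigma$ has at least $m$ zeros. By Rolle's theorem, each of $\dot\sigma,\dots,\sigma^{(m)}$ vanishes during (S1). Integrating from these zeros gives
\[
|\sigma^{(j)}|\le CU\tau^{r-j},\qquad 1\le j\le m,
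\]
at the end of the step. The observed oscillation thus bounds all unmeasured derivatives.

\emph{Step (S2).} In units $(U,\tau)$, the step starts with $|y|\le C$ and has $1-\bar\rho\le\sigma^{(r)}\le2$. If $K_0$ is large, it lasts long enough to make $\sigma^{(m)}\ge1$. Fix such a $K_0$. The duration and the final $|y|$ are then bounded by a constant.

Passing to units $(V,\kappa_0)$ multiplies $\sigma^{(j)}$ by $\delta^{m-j}K^{j-r}$. Moreover $|\sigma_1|\le K^{-r}V\kappa_0^r$. So, for $K\ge1$, step (S3) starts with
\begin{equation}\label{eq:start}
|x|\le C/K,\qquad \sigma^{(m)}\ge1/K,
\end{equation}
where $C$ is independent of $K$ and $\delta$.

\emph{Step (S3).} By (i) and symmetry, some bang-bang control with first value $+1$ and at most $m$ switchings steers $0$ to $\epsilon z_*$, for a sign $\epsilon$. Continue this motion along $\epsilon\sigma_*$ for one stroke, and call the result $\bar\sigma$. Let $s_1<\dots<s_N$ be the variations of $\bar\sigma$ at its switchings. In (S4) take
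\[
(M_n,\theta_n)=\epsilon(-\lambda^r)^n(M_*,\theta_*)V\kappa_0^r,\qquad n\le0 .
\]

The motion $\bar\sigma$ never returns to rest. This is clear on the last stroke. Suppose that $y(t_1)=0$ for some $t_1>0$ before the arrival at $\epsilon z_*$. On $[0,t_1]$ the control is then orthogonal to all polynomials of degree less than $m$, so it changes sign at least $m$ times. No switching is left. Hence $\dot{\bar\sigma}=\pm(t-t_1)^m/m!\ne0$ on arrival, a contradiction.

Now let the initial state and $\sup|e|$ tend to zero. The variation of a nonconstant polynomial is strictly increasing in time. By induction over the arcs, the reversal times of (S3) converge to those of $\bar\sigma$, and the motion converges to $\bar\sigma$ in $C^m$. On the last arc of $\bar\sigma$, the derivative vanishes only at the final, nondegenerate extremum. So the loop state at $M_1$ converges to $-\epsilon\Delta_\lambda Z_*$.

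Consequently there are $\eta_1,t'>0$ with the following property. If the initial $|x|$ and $\sup|e|$ are at most $\eta_1$, then the loop locks in bounded time at a scale $\kappa_1\le\kappa_0$. Moreover $\nu=1$ on $[0,t']$, and $|y|\ge c$ from $t'$ until $M_1$.

Fix $K$ so that $C/K\le\eta_1$ in \eqref{eq:start}, and put $\eta=\min\{\eta_1,1/(2K)\}$. On $[0,t']$ we have $\sigma^{(m)}\ge1/K+t-\eta\ge1/(2K)$. So $y$ stays away from zero there as well.
\end{proof}

\subsection{Energy-saving control parametrization}
\label{sec:34}

Near rest, a modulation in $s$ could stall with the control off. The condition $y\in\mathcal Y$ prevents this.

\begin{lem}\label{lem:4}
Fix $T$, $A$ and a compact set $\mathcal Y\not\ni0$. Consider motions on intervals $I$ of length at most $T$, with $y\in\mathcal Y$ and $|\sigma^{(r)}|\le A$, and let $\dot s=|\dot\sigma|$. Uniformly over these motions and over $d\in[0,1]$,
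\[
\int_I\bigl(\chi_d(s/H)-d\bigr)dt\to0\quad\text{as }H\to0 .
\]
\end{lem}

\begin{proof}
Constants may depend on $r,T,A,\mathcal Y$. Since $y$ is uniformly Lipschitz, $I$ splits into boundedly many pieces, on each of which $|\sigma^{(j)}|\ge c$ for one $j\in[1,m]$. Let $\varepsilon<\min\{c,1\}$. By Rolle's theorem and \eqref{eq:fd}, the set $\{|\dot\sigma|\le\varepsilon\}$ consists of boundedly many intervals of total length at most $C\varepsilon^{1/m}$.

Let $X$ be a primitive of $\chi_d-d$ with $|X|\le1$. On each remaining interval the integrand is $(H/|\dot\sigma|)\frac{d}{dt}X(s/H)$. Since $\ddot\sigma$ is bounded, integration by parts bounds its integral by $CH/\varepsilon^2$. Choose first $\varepsilon$ and then $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\bar\rho=1/2$, and take $\eta\le1$, $T$ and $\mathcal Y$ valid in both Lemmas~\ref{lem:2} and~\ref{lem:3}. Put $\varrho=\min\{1/2,\eta/(3T)\}$. Let phase $0$ run from the start of (S3) to $M_1$, and let phase $n\ge1$ be the stroke from $M_n$.

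Assume inductively that phase $n$ starts as the lemmas require, and use units $(V,\kappa_n)$. Then \eqref{eq:e} holds with
\begin{equation}\label{eq:edot}
\dot e=\nu\,\frac{\chi_\delta(s/H)-\delta}{\delta}+\frac fV .
\end{equation}
The phase has boundedly many arcs of constant $\nu$. On them $|\sigma^{(r)}|\le2/\delta$, and $H\le Ch$ by \eqref{eq:D}.

Suppose that $|e|$ first reaches $\eta$ at a time $t_1$ within the phase. Apply the relevant lemma to the motion in which $e$ is frozen after $t_1$. It gives $t_1\le T$ and $y\in\mathcal Y$ on $[0,t_1]$. By Lemma~\ref{lem:4} we can fix $h$, depending only on $r$ and $\delta$, so that the moduli of the integrals of $(\chi_\delta-\delta)/\delta$ over the arcs sum to at most $\eta/3$. Then
\[
|e(t_1)|\le\eta/3+\varrho T<\eta,
\]
a contradiction. So the phase ends locked, and the induction continues.

In each phase the variation is bounded and $H$ is bounded below, so $u$ switches finitely often. After any instant, $u$ keeps its value until $\sigma$ has moved a positive distance. The solution is therefore obtained uniquely, one arc of constant $u$ at a time.

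In the original units, phase $n$ lasts at most $T\kappa_n$ and consumes $U\int\chi_\delta\,dt\le(T+1)V\kappa_n$. Since $\sum_n\kappa_n\le5\kappa_0$, the state reaches zero in finite time. Finally, $V\kappa_0=KU\tau$, and (S1), (S2) last at most $C\tau$. Thus \eqref{eq:tau} gives \eqref{eq:main}.
\end{proof}

The energy-saving choice is the smallest admissible $V$.

\begin{clr}\label{clr:1}
Let $0<\Phi\le\varrho U$, and let the system start at rest with $\sigma(0)\ne0$. Put
\[
E_*=\Phi^{1-1/r}|\sigma(0)|^{1/r}.
\]
With $V=\Phi/\varrho$ and $\ell=\delta^m|\sigma(0)|$, the algorithm has $E\le CE_*$ for all $|f|\le\Phi$. Conversely, for $f\equiv\Phi$, every control which reaches the origin has $E\ge E_*$. If it takes only the values $\pm U$, then $E\ge(U/\Phi)^{1-1/r}E_*$.
\end{clr}

\begin{proof}
The choice of $\ell$ gives $U\tau_0=V^{1-1/r}|\sigma(0)|^{1/r}$, so the upper bound is \eqref{eq:main}. For $f\equiv\Phi$, the condition $\sigma^{(m)}(T_c)=0$ gives $E\ge\Phi T_c$. By Taylor's formula,
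\[
|\sigma(0)|\le\frac{T_c^m}{m!}(E+\Phi T_c)\le ET_c^m .
\]
Now substitute $T_c\le E/\Phi$ in general, and $T_c=E/U$ for a two-level control.
\end{proof}

\begin{rmk}\label{rmk:1}
For continued operation with $\delta=1$, restart (S1) at the first threshold crossing with $D_n\le\ell$. By Lemma~\ref{lem:2}, at that instant
\[
|\sigma^{(j)}|\le CU(\ell/U)^{1-j/r},\qquad 0\le j\le m.
\]
By the proof of Theorem~\ref{thm:1}, each later run lasts at most $C(\ell/U)^{1/r}$. So these bounds persist forever, with a larger $C$. Each run moves $\sigma$ by at least $\ell$, so restarts do not accumulate. This gives a real sliding mode of any prescribed accuracy.
\end{rmk}

\begin{rmk}
A constant input gain $\Gamma>0$ need not be known. The change of time $t\mapsto\Gamma^{1/r}t$ turns $\sigma^{(r)}=\Gamma u+f$ into \eqref{eq:sys} with perturbation $f/\Gamma$, and leaves a clock-free feedback unchanged. The same controller thus converges for all $\Gamma\ge\Phi/(\varrho V)$.
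\end{rmk}

\section{Large perturbations}
\label{sec:4}

\subsection{Slowly varying perturbations}

The size of $f$ alone is not an obstacle. Put $\tau_1=\tau_0+(|\sigma(0)|/U)^{1/r}$.

\begin{thm}\label{thm:2}
Let $r\ge3$, $\Phi<U$ and $\ell>0$. There are $\varrho',C'>0$, depending only on $r$ and $\Phi/U$, and a clock-free feedback with values $\pm U$, with the following property. For every initial state, if $|f|\le\Phi$ and $\osc f\le\varrho'U$ on $[0,C'\tau_1]$, the origin is reached by time $C'\tau_1$.
\end{thm}

In particular, unknown constant perturbations are rejected globally. Perturbations with a given Lipschitz constant are rejected when $x(0)$ and $\ell$ are small enough.

\begin{proof}
Constants may now depend on $\bar\rho=\Phi/U$. Put $V=U-\Phi$. For a guess $\hat f\in[-\Phi,\Phi]$, run (S1)--(S4) with \eqref{eq:comb} replaced by
\[
u=U\bigl(2\chi_d(s/H)-1\bigr),\quad d=\frac12+\frac{V\nu-\hat f}{2U}\in[0,1].
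\]
Then \eqref{eq:edot} becomes $\dot e=\bigl(2U(\chi_d-d)+f-\hat f\bigr)/V$. The proof of Theorem~\ref{thm:1} gives $h,\varrho_1>0$ such that the run converges if $|f-\hat f|\le\varrho_1V$ while it lasts.

By Lemmas~\ref{lem:2} and~\ref{lem:3}, there is $C_1$ such that in every round of such a run $\theta_n$ lies ahead of the motion after the turn,
\begin{equation}\label{eq:test}
0<D_n\le D_{n-1}/2,\qquad |M_n|\le C_1D_n,
\end{equation}
and the variation in the round is less than $C_1D_{n-1}$. We add two rules, which do not affect such a run. A threshold which does not lie ahead, or violates \eqref{eq:test}, is ignored, and $\nu$ is held. The run is abandoned when the variation in round $n$ reaches $C_1D_{n-1}$.

Now let the guess be arbitrary. Round $n$ contains boundedly many arcs of constant $u$, each with variation at most $hD_{n-1}$. On each, $\sigma^{(r)}$ has constant sign and modulus at least $V$. By \eqref{eq:fd}, the round lasts at most $C(D_{n-1}/U)^{1/r}$. Likewise, (S3) lasts at most $C\kappa_0$. By \eqref{eq:tau} and \eqref{eq:test}, the whole run lasts at most $C\tau_1$, with $\tau_1$ evaluated at its start. It therefore increases $\tau_1$ by at most a constant factor.

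If a run is never abandoned, infinitely many extrema with $M_n\to0$ accumulate at a finite time. By Rolle's theorem, $x=0$ there.

Take a finite set of guesses which is $\varrho_1V/2$-dense in $[-\Phi,\Phi]$. Pass to the next guess whenever a run is abandoned. All runs together last at most $C'\tau_1$. If $\osc f\le\varrho_1V/2$ on this interval, one guess satisfies $|f-\hat f|\le\varrho_1V$ throughout. The origin is reached in its run at the latest.
\end{proof}

\subsection{A limit for all clock-free feedbacks}

\begin{thm}\label{thm:3}
Let $r\ge3$. If a clock-free feedback with values in $[-U,U]$ withstands $\Phi\in(0,U)$, then
\[
\frac\Phi U\le\min\Bigl\{1-c_r,\ 6000\,(r-1)\,2^{-\sqrt{r-1}/8}\Bigr\},
\]
where $c_r>0$ depends only on $r$.
\end{thm}

\begin{proof}
Put $\rho=\Phi/U$. Consider all closed-loop solutions from one rest state with $\sigma(0)\ne0$. Extend each $v=\dot\sigma$ by zero before the start and after $T_c$. By (b), the supremum of $|v|$ over all times and all perturbations is finite and positive.

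Choose units in which this supremum is $1$ and $U=1/2$. By (ii), every solution satisfies
\begin{equation}\label{eq:kol}
|v|\le1,\qquad |\dot v|\le2,\qquad |v^{(m-1)}|\le2 .
\end{equation}
Take a solution and an instant with $|v|\ge3/4$, and move the time origin there. The two signs are treated alike, so let $v(0)\ge3/4$. Continue the solution once with $f=\Phi$ and once with $f=-\Phi$, obtaining $\sigma_+$ and $\sigma_-$. Both satisfy \eqref{eq:kol}, so $v_\pm\ge1/2$ on $[0,1/8]$. Put
\[
d=v_+-v_-,\qquad w=d^{(m-1)}.
\]

We first show that the controller cannot cancel the difference:
\begin{equation}\label{eq:blind}
w(t)\ge\rho t/2,\qquad 0\le t\le1/8 .
\end{equation}
Up to any level which both paths reach on this interval, they differ only by a change of time. Hence $u_\pm=k(\sigma_\pm)$ for one measurable function $k$ with $|k|\le1/2$. Let $Q$ be the primitive of $k$ vanishing at $\sigma_\pm(0)$. Integration by parts gives
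\[
\int_0^tu_\pm=\frac{Q(\sigma_\pm(t))}{v_\pm(t)}+\int_0^t\frac{Q(\sigma_\pm)\,\dot v_\pm}{v_\pm^2}.
\]
Let $\bar w(t)=\max_{[0,t]}|w|$. Since $m\ge2$, we have $|\dot d|\le\bar w$ and $|d|\le\bar wt$. Also
\[
|Q(\sigma_\pm)|\le t/2,\qquad |Q(\sigma_+)-Q(\sigma_-)|\le\bar wt^2/4 .
\]
The two boundary terms therefore differ by at most $\frac52\bar wt^2$, and the two integrands by at most $\bar w(2t+18t^2)$. Since $2\Phi=\rho$,
\[
|w(t)-\rho t|\le\bigl(\tfrac72t^2+6t^3\bigr)\bar w(t)\le\bar w(t)/12 .
\]
Thus $\bar w(t)\le12\rho t/11$, and \eqref{eq:blind} follows.

\emph{First bound.} By \eqref{eq:blind}, one of the two solutions has $|v^{(m-1)}(1/8)|\ge b$, where $b=\rho/32$. Continue it with $f(t)=-\rho\,u(t-b/4)$. This perturbation is admissible, and the delay allows it to be constructed step by step. Until the origin is reached,
\[
\bigl|v^{(m-1)}(t)-v^{(m-1)}(\tfrac18)\bigr|\le\frac{1-\rho}{2}\Bigl(t-\frac18\Bigr)+\frac b4 .
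\]
So $|v^{(m-1)}|\ge b/2$ on an interval of length $b/(2-2\rho)$. By \eqref{eq:fd},
\[
\frac b2\Bigl(\frac{b}{2(1-\rho)(m-1)}\Bigr)^{m-1}\le2^{m-1}.
\]
As $m\ge2$, this keeps $\rho$ away from one.

\emph{Second bound.} Let
\[
W(\zeta)=\int_0^\infty we^{-\zeta t}dt=\zeta^{m-1}\int_0^\infty d(t)\,e^{-\zeta t}dt .
\]
By \eqref{eq:kol}, $|w|\le4$ and $|d|\le2$. Hence $|W|\le16$ for $\operatorname{Re}\zeta\ge1/4$. On the boundary segment $|\operatorname{Im}\zeta|\le1/4$ we have $|\zeta|\le1/2$, so $|W|\le16\cdot2^{-m}$. From the point $\sqrt m$, this segment is seen under an angle of at least $\pi/(8\sqrt m)$. By (iii),
\[
|W(\sqrt m)|\le16\cdot2^{-\sqrt m/8}.
\]
For a lower bound, use \eqref{eq:blind} on $[0,1/(8\sqrt m)]$, then $w\ge0$ up to $1/8$, and $w\ge-4$ afterwards. This gives
\[
W(\sqrt m)\ge\frac{\rho}{300\,m}-4e^{-\sqrt m/8}.
\]
Together, the two estimates yield $\rho\le6000\,m\,2^{-\sqrt m/8}$.
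\end{proof}

\begin{rmk}
Clock-freeness was used only on an interval where $\dot\sigma\ne0$. Theorem~\ref{thm:3} therefore also covers the ideal peak detector of \eqref{eq:sub}. It holds even if the controller is told the time and the full state whenever $\dot\sigma=0$.
\end{rmk}

\section{Numerical example}
\label{sec:5}

For $r=3$ and $\sigma^{(3)}=\nu$, the design can be carried out by hand. Let $z$, $w$ and $z'$ be the values of $|\ddot\sigma|$ at the start, the switching and the end of a stroke. With $D=|\theta_n-M_n|$ and $D'=|M_{n+1}-\theta_n|$, integration gives
\begin{gather*}
z'^2=2w^2-z^2,\qquad D=(z+w)^2(2z-w)/6,\\
D'=(w-z')^2(w+2z')/6 .
\end{gather*}
The extreme values alternate in sign, so $|M_{n+1}|=D+D'-|M_n|$.

The choice $(z,w,z')=(17,13,7)$ gives a reference motion with $\lambda=7/17$, nondegenerate extrema and transversal switchings. Linearization yields
\[
dz'=-34\,dz+\tfrac{13}{210}\,dD,\qquad dD'=918\,dz-\tfrac85\,dD .
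\]
With $\hat q=\lambda^3q$, the transfer function from $D$ to $|M|$ is
\[
\frac{105/17-3\hat q/5}{(\hat q+1)(\hat q+98/17)} .
\]
It has no cancellation, and passing from the input $D$ to $\theta$ is a static output feedback. So the conclusion of Lemma~\ref{lem:1} holds for this $\lambda$. Equations \eqref{eq:bez} and \eqref{eq:coef} give
\[
\beta_1=\tfrac{101885}{353736},\quad \beta_0=\tfrac{2677}{2312}+14\beta_1,\quad \gamma_1=-15\beta_1 .
\]
After the initialization, the third-order sub-optimal SMC with $\delta=1$ is thus $u=U\sign(\sigma-\theta_n)$, where
\[
\theta_n\approx5.19023\,M_n+0.28803\,M_{n-1}-4.32038\,\theta_{n-1}.
\]
On the reference motion, $|M_n|$ shrinks by the factor $(7/17)^3\approx0.07$ per stroke.

\section{Conclusions}
\label{sec:6}

For sufficiently small $\Phi/U$, the principle of the sub-optimal SMC extends to every relative degree. One relay and a linear filter of the extreme values give finite-time convergence after a clock-free initialization. Control-off phases bring the worst-case fuel consumption from rest within an $r$-dependent factor of the optimum. Perturbations up to any bound $\Phi<U$ can be rejected if they vary little. Under arbitrary measurable perturbations, however, a bounded convergence time for every $\Phi<U$ is a feature of order two which no clock-free feedback retains at higher order.

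The margin $\varrho$ has not been quantified and should be expected to be small, since the design was chosen for ease of proof. Measurement noise has not been treated. The exact admissible ratio for $r=3$, and its true rate of decay in $r$, remain open.

\end{document}
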